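# LEARNING A 2-TOKEN ATTENTION TAKES POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blum and Rivest's paper on the 3-node network has a second message: a network that is NP-hard to train can be easy to learn, if the learner may return a different kind of predictor. Training one attention head on 2-token sequences was recently shown to be NP-hard, even at a fixed tolerance. We ask whether such a head is also hard to learn, and show that it is not. We allow any distribution on $n$-dimensional tokens, bounded values, arbitrary query and key weights, and independent label noise of unknown law. A 2-token softmax head can then be learned to mean squared error $\epsilon$ in time $n^{O(\log(1/\epsilon))}$, which is polynomial at every fixed tolerance. For hardmax, the time is polynomial in $1/\epsilon$ as well. Extending either result to three tokens would solve the open problem of efficiently learning an intersection of two halfspaces.

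## 1 INTRODUCTION

Blum and Rivest (1992) proved that training a 3-node network is NP-complete. They also showed that one hard variant becomes easy when it is replaced by a larger model with quadratic features. Hardness of training can thus come entirely from the form required of the answer. Anonymous (2026) recently carried the first result over to attention: fitting a single head to 2-token sequences is NP-hard, even within a fixed mean squared loss. We take up the counterpart of the second result. Given examples labeled by a 2-token head, can one efficiently predict its outputs?

One can, at every fixed tolerance (Theorem 1). The input distribution is arbitrary, so it may be supported on the hard training instances themselves. The labels may be noisy. There is no margin, rank, or nondegeneracy assumption, and the running time does not depend on the size of the query and key weights.

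Unbounded weights are the main difficulty. An output of the head is the midpoint $m$ of two values plus an offset $w=d\tanh s$, where $s$ is half a score difference. No rational function approximates $\tanh$ on the whole real line, so approximating the output directly requires a degree that grows with the weights. However, $\tanh^2$ has uniform rational approximations of logarithmic degree, and $w$ has the sign of the polynomial $ds$. We combine these facts in a quartic with wells near $m+w$ and $m-w$, tilted toward the correct one. Its coefficients are low-degree polynomials in the input, so a linear program can search for them.

The tilt may be far weaker than the noise on most inputs. We therefore ask only for a rule that answers reliably on an inverse-polynomial fraction of the inputs, and repeat on the rest. Our objective rewards confidence and penalizes confident mistakes. It depends on the true output only through its first four powers, which can be estimated from noisy labels.

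For hardmax the same algorithm is fully polynomial (Theorem 2), and noiseless outputs can be predicted exactly (Theorem 3). With a third token, either kind of head can compute an intersection of two halfspaces (Theorem 4).

### 1.1 RELATED WORK

Existing learners for attention change the model, the distribution, or the access to the target. Yau et al. (2025) learn linear attention under every distribution, using the fact that its output is a polynomial. Chen and Li (2025) learn multi-head softmax attention under uniform Boolean inputs and nondegeneracy conditions. Bhattamishra et al. (2026) recover a softmax head from chosen queries.

General distribution-free methods pay for the size of the weights. Kernel methods for sigmoids take time exponential in a norm bound (Shalev-Shwartz et al., 2011; Goel & Klivans, 2019). Rational approximation of thresholds puts the logarithm of the weight in the exponent (Klivans et al., 2004). To our knowledge, no distribution-free polynomial-time learner was known for a softmax head with unbounded scores, even with two tokens and no noise.

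The closest work in technique is that of Henrion et al. (2023), who represent a function as the minimizer of a polynomial in an extra variable. Their Lemma 2.1 treats functions with two polynomial pieces. Our quartic (5) with $\alpha=d^2$ is theirs up to normalization. They fit such polynomials to noiseless samples by semidefinite programming, and bound the error in terms of the slack the program attains. We add a version for softmax whose degree is independent of the weights, and an objective that gives polynomial-time guarantees under noise.

Removing outliers, predicting where confident, and repeating is the strategy of Blum et al. (1998) and Diakonikolas et al. (2019) for noisy halfspaces. Theorem 3 also uses a polynomial that vanishes on every linear piece, as Vidal et al. (2003) do for switched linear systems.

### 1.2 TRAINING VERSUS LEARNING

A training algorithm must return weights for the given architecture. A learning algorithm may return any efficiently computable predictor, a distinction that goes back to Pitt and Valiant (1988). Our predictors are not attention heads, and cannot be unless $\mathrm{NP}=\mathrm{RP}$ (Proposition 1).

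## 2 MODEL AND LEARNING PROBLEMS

This section fixes the model and the two problems, and records two preliminary facts.

### 2.1 SINGLE-HEAD ATTENTION ON TWO TOKENS

We follow the conventions of Anonymous (2026). An input $X=[x_1,\dots,x_p]$ has $p$ tokens in $\mathbb R^n$. The parameters $\Theta$ are $W_{\mathrm Q},W_{\mathrm K}\in\mathbb R^{d_{\mathrm K}\times n}$ and $W_{\mathrm V}\in\mathbb R^{d_{\mathrm V}\times n}$. With $M=W_{\mathrm Q}^\top W_{\mathrm K}$,

$$A_{\mathrm S}(X;\Theta)=W_{\mathrm V}X\,\mathrm{softmax}(X^\top MX),\qquad A_{\mathrm H}(X;\Theta)=W_{\mathrm V}X\,\mathrm{hardmax}(X^\top MX).$$

Both maps act on columns, and hardmax divides its weight equally among tied maxima.

Unless stated otherwise, $p=2$. Fix a row $v$ of $W_{\mathrm V}$ and an output column $j$, and put

$$m=\tfrac12v(x_1+x_2),\qquad d=\tfrac12v(x_1-x_2),\qquad s=\tfrac12(x_1-x_2)^\top Mx_j.$$

Thus $m,d$ are linear in $X$ and $s$ is quadratic. The corresponding output entry is

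$$f=m+w,\qquad w=\begin{cases}d\tanh s&\text{for softmax},\\ d\,\mathrm{sign}(s)&\text{for hardmax},\end{cases}\tag{1}$$

where $\mathrm{sign}(0)=0$.

### 2.2 LEARNING PROBLEMS

A *source* produces independent samples $(X,Y)$ with $Y=A(X;\Theta)+\Xi$, subject to three conditions.

- The input $X$ has an arbitrary distribution on integer matrices with entries of magnitude at most $2^\ell$. Fixed-point inputs are covered by rescaling the weights.
- Every entry of $W_{\mathrm V}X$ lies in $[-1,1]$ almost surely. This sets the scale of the error and gives $|m|,|d|,|w|,|f|\le1$.
- The noise $\Xi$ is independent of $X$. Each entry has mean zero and eighth moment at most $\sigma^8$, for an integer $\sigma\ge1$. Gaussian noise and zero noise are examples.

**Problem** (SOFTMAX-LEARN).

**Input:** *The numbers $n\ge2$, $\ell$, $\sigma$ and $\epsilon,\delta\in(0,1/2]$, and access to a source with $A=A_{\mathrm S}$.*

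**Output:** *A predictor $h$ such that, with probability at least $1-\delta$, every entry of $h(X)-A_{\mathrm S}(X;\Theta)$ has mean square at most $\epsilon$.*

**Problem** (HARDMAX-LEARN). *The same, with $A_{\mathrm H}$ in place of $A_{\mathrm S}$.*

The learner may request a rational number within $2^{-j}$ of a label at cost $j$. Running times count expected bit operations, and also bound the time to evaluate $h$. The output entries can be learned separately, with $\delta$ divided among them. We therefore work with one entry $f$ and scalar labels $Y=f(X)+\xi$.

### 2.3 RETURNING A HEAD IS HARD

**Proposition 1.** *There is a constant $\epsilon>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, neither problem has a polynomial-time algorithm at tolerance $\epsilon$ whose predictor is a head of the same kind with rational weights.*

*Proof.* Anonymous (2026, Theorem 6 and Appendix F) gives a constant $c>0$ and a family of 2-token datasets with bounded integer inputs and $d_{\mathrm V}=1$. On this family, it is NP-hard to distinguish an exact fit from average loss at least $c$ per sample for every $M$ and $W_{\mathrm V}$. The fitting heads have values in $[0,7]$.

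Divide the targets by $7$, so that the gap becomes $c/49$. Run the learner, with a polynomial time limit, on the uniform distribution over the dataset with $\epsilon=c/200$. On a yes-instance, with constant probability, it returns a head with average loss at most $c/100$. Evaluating that loss to constant precision certifies that the instance is not a no-instance. □

### 2.4 OUTLIER REMOVAL

For a degree bound $\Delta\ge1$, let $\phi(X)\in\mathbb Z^D$ list the monomials of degree at most $\Delta$ in the entries of $X$. Then $D\le(2n+1)^\Delta$. Put

$$K=32D^2\big\lceil\log_2(D^24^{\ell\Delta})\big\rceil.$$

**Lemma 1** (Outlier removal). *Given $X_1,\dots,X_N$, one can compute in time $\mathrm{poly}(N,D,\ell)$ a rational positive definite matrix $\Sigma$ with the following property. Let*

$$\mathcal E=\{X:\phi(X)^\top\Sigma^{-1}\phi(X)\le K/2\},\qquad S=\{t:X_t\in\mathcal E\}.$$

*Then $|S|\ge N/2$, and every real polynomial $g$ of degree at most $\Delta$ satisfies*

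$$\max_{t\in S}g(X_t)^2\le K\operatorname*{avg}_{t\in S}g(X_t)^2.\tag{2}$$

This is a form of the lemma of Blum et al. (1998) and Dunagan and Vempala (2004). Appendix A gives a short proof.

## 3 SOFTMAX ATTENTION IS LEARNABLE AT EVERY FIXED TOLERANCE

**Theorem 1** (Softmax attention is learnable). *For two tokens and arbitrary $d_{\mathrm K}$,* SOFTMAX-LEARN *can be solved in time*

$$n^{O(\log(1/\epsilon))}\cdot\mathrm{poly}(\ell,\sigma,d_{\mathrm V},1/\delta).$$

Sections 3.1–3.3 construct and analyze one rule. Section 3.4 combines rules into a predictor.

### 3.1 THE ALGORITHM

We may assume that $1/\epsilon$ is an integer. Set

$$\zeta=\frac{\epsilon^5}{2},\qquad \theta=\frac{\zeta}{140},\qquad k=\Big\lceil\log_4\frac{49}{\theta^5}\Big\rceil,\qquad \Delta=4k+8.$$

With $D$ and $K$ as in Section 2.4, set

$$\gamma=\frac{\epsilon^9}{10^9K^2},\qquad \eta=\frac{\epsilon\gamma}{10},\qquad \Gamma=\eta\mathbb Z\cap[-1,1].$$

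A *test* is a function

$$P(X,y)=\sum_{j=1}^4c_j(X)\,y^j,$$

where the $c_j$ are polynomials of degree at most $\Delta$. Its *prediction* $\hat y(X)$ is the least minimizer of $P(X,\cdot)$ on the grid $\Gamma$. Define

$$L_1(X)=\min_{y\in\Gamma}P(X,y),\qquad L_2(X)=\min_{\substack{y,y'\in\Gamma\\|y-y'|\ge2\epsilon}}\big(P(X,y)+P(X,y')\big).$$

The *gap* $G=L_2-2L_1\ge0$ is small when two distant outputs both nearly minimize the test. Computing it requires no label.

To estimate the powers of $f$, write $\mu_i=\mathbb E\,\xi^i$ and put

$$\begin{aligned}H_1&=Y,& H_3&=Y^3-3\mu_2Y-\mu_3,\\ H_2&=Y^2-\mu_2,& H_4&=Y^4-6\mu_2Y^2-4\mu_3Y-\mu_4+6\mu_2^2.\end{aligned}\tag{3}$$

Expanding $Y=f+\xi$ gives $\mathbb E[H_j\mid X]=f(X)^j$. The algorithm uses guesses for $\mu_2,\mu_3,\mu_4$, which Section 3.4 supplies. Let $H_{t,j}$ be (3) evaluated at sample $t$ with these guesses, to accuracy $\eta/2$.

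One round uses $N$ samples and has three steps.

1. Compute $\mathcal E$ and $S$ by Lemma 1. Call a test *admissible* if $|c_j(X_t)|\le1$ for all $j$ and all $t\in S$.
2. Find an admissible test maximizing
$$\hat J(P)=\operatorname*{avg}_{t\in S}\Big[L_2(X_t)+\Big(\frac1\epsilon-2\Big)L_1(X_t)-\frac1\epsilon\sum_{j=1}^4c_j(X_t)H_{t,j}\Big].$$
3. Return the *rule* $(\hat y,\chi)$. Its *confidence* is $\chi(X)=\min\{1,G(X)/16\}$ on $\mathcal E$ and $\chi(X)=0$ elsewhere.

Both $L_1$ and $L_2$ are minima of linear functions of the coefficients of $P$, and $1/\epsilon-2\ge0$. Step 2 is therefore a linear program. It is feasible and its objective is bounded.

Let $J$ be $\hat J$ with $H_{t,j}$ replaced by $f_t^j$, where $f_t=f(X_t)$. Equivalently,

$$J(P)=\operatorname*{avg}_{t\in S}\Big[G(X_t)-\frac{P(X_t,f_t)-L_1(X_t)}{\epsilon}\Big].\tag{4}$$

### 3.2 SOUNDNESS

Let $\mathrm{err}(X)=1$ if $|\hat y(X)-f(X)|>3\epsilon$, and $\mathrm{err}(X)=0$ otherwise. A test with a large objective is sometimes confident, and is rarely wrong when it is.

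**Lemma 2** (Soundness). *If $P$ is admissible and $J(P)\ge2\gamma$, then its rule satisfies*

$$\frac1N\sum_{t=1}^N\chi(X_t)\Big(1-\frac{\mathrm{err}(X_t)}\epsilon\Big)\ge\frac\gamma{32}.$$

*Proof.* Fix $t\in S$, suppress $X_t$, and let $\bar f$ be a grid point nearest to $f$. Always $P(\bar f)\ge L_1$. If $\mathrm{err}=1$, then $|\hat y-\bar f|\ge2\epsilon$, so $L_2\le L_1+P(\bar f)$. In both cases,

$$P(\bar f)-L_1\ge G\cdot\mathrm{err}.$$

Admissibility gives $|\partial_yP|\le10$ on $[-1,1]$, so $|P(f)-P(\bar f)|\le10\eta=\epsilon\gamma$. Substituting in (4) yields

$$\operatorname*{avg}_S\,G\,(1-\mathrm{err}/\epsilon)\ge J(P)-\gamma\ge\gamma.$$

On $S$ we have $|P|\le4$, hence $G\le16$ and $\chi=G/16$. The other samples have $\chi=0$, and $|S|\ge N/2$. □

### 3.3 COMPLETENESS

We now build a test with a large objective from the unknown weights. The construction uses the quartic

$$T(u;\alpha,\beta)=u^4-2\alpha u^2+\beta(u^3-3\alpha u).\tag{5}$$

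To locate $w$, it suffices that $\alpha$ be close to $w^2$ and that $\beta$ be a positive fraction of $w$.

**Lemma 3** (Two-Well Lemma). *Let $m$, $w$, $f=m+w$ and $y$ lie in $[-1,1]$. Let $\alpha,\lambda\in[0,1]$ and $\beta=\lambda w$. Then*

$$T(y-m;\alpha,\beta)-T(f-m;\alpha,\beta)\ge\frac\lambda{10}(y-f)^4-14\,|\alpha-w^2|.$$

*As a polynomial in $y$, $T(y-m;\alpha,\beta)$ has coefficients of magnitude at most $40$.*

*Proof.* Put $u=y-m$ and $z=u+w$. When $\alpha=w^2$, the left side factors as

$$(u-w)^2\big(z^2+\lambda wz+\lambda w^2\big).$$

The second factor is at least

$$\lambda(z^2+wz+w^2)\ge\frac\lambda2(z^2+w^2)\ge\frac\lambda{10}(z-2w)^2,$$

and $z-2w=u-w=y-f$.

Replacing $w^2$ by $\alpha$ changes the left side by $(w^2-\alpha)\big(2(u^2-w^2)+3\beta(u-w)\big)$. Since $|u^2-w^2|\le4$ and $|u-w|\le2$, this change has magnitude at most $14|\alpha-w^2|$.

Finally, the absolute coefficients of $(y-m)^j$ sum to at most $2^j$. Those of $T(y-m;\alpha,\beta)$ therefore sum to at most $16+8+8+6<40$. □

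The approximation to $w^2=d^2(1-\operatorname{sech}^2s)$ comes from the reciprocal of a truncated series, a device used for $e^{-x}$ by Cody et al. (1969).

**Lemma 4** (Truncation). *Let $q$ be the Taylor polynomial of $\cosh^2s$ at $0$ of degree $2k$. Then $q$ is even, at least $1$, and increasing in $|s|$. For all real $s$,*

$$0\le\frac1{q(s)}-\operatorname{sech}^2s\le\frac\theta{1+s^2}.$$

Appendix B proves this lemma and the following elementary bounds, in which $s\coth s$ is read as $1$ at $s=0$:

$$\max\{1,|s|\}\le s\coth s\le\min\{1+|s|,\,1+s^2\}.\tag{6}$$

**Lemma 5** (Test Lemma). *There are an admissible test $P$ and numbers $\omega_t,e_t\ge0$ such that*

$$P(X_t,y)-P(X_t,f_t)\ge\omega_t(y-f_t)^4-e_t\qquad(t\in S,\ |y|\le1),\tag{7}$$

$$\operatorname*{avg}_S\omega_t\ge\frac{\zeta}{10^7K^2},\qquad \operatorname*{avg}_Se_t\le\zeta\operatorname*{avg}_S\omega_t.\tag{8}$$

*Proof.* Let $s_t=s(X_t)$, $\bar s=\max_S|s_t|$, and $B=(6400K/\zeta)^{1/2}$. In each case below we discard the part of $P$ that does not depend on $y$. This leaves (7) unchanged.

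*Case 1: $\bar s\le B$.* Take

$$\alpha=d^2\Big(1-\frac1{q(s)}\Big),\qquad\beta=\frac{ds}{1+s^2},\qquad P=\frac{(1+s^2)\,q(s)}{40(1+\bar s^2)\,q(\bar s)}\,T(y-m;\alpha,\beta).$$

The prefactor clears the denominators of $\alpha$, $\beta$ and $\alpha\beta$. The result has degree at most $2k+2$ in $s$ and at most $4$ in $(m,d)$, hence at most $\Delta$ in $X$. On $S$ the prefactor is at most $1/40$.

We have $\beta=\lambda w$ with $\lambda=s\coth s/(1+s^2)$, and $1/(1+s^2)\le\lambda\le1$ by (6). Lemma 4 gives $|\alpha-w^2|\le\theta/(1+s^2)$. By Lemma 3, $P$ is admissible and (7) holds with

$$\omega_t=\frac{q(s_t)}{400(1+\bar s^2)\,q(\bar s)},\qquad e_t=140\,\theta\,\omega_t=\zeta\omega_t.$$

The polynomial $g=q(s)/q(\bar s)$ takes values in $[0,1]$ on $S$ and attains $1$ there. By (2), $\operatorname{avg}_Sg\ge\operatorname{avg}_Sg^2\ge1/K$. Hence

$$\operatorname*{avg}_S\omega_t\ge\frac1{800KB^2}\ge\frac\zeta{10^7K^2}.$$

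*Case 2: $\bar s>B$.* Take

$$r=\frac s{1+\bar s},\qquad\alpha=d^2,\qquad\beta=dr,\qquad P=\frac{r^2}{40}\,T(y-m;\alpha,\beta).$$

This test has degree at most $10\le\Delta$ in $X$. On $S$ we have $\beta=\lambda w$ with $\lambda=s\coth s/(1+\bar s)$, and $r^2\le|r|\le\lambda\le1$ by (6). The factor $r^2$ suppresses the inputs where $d^2$ is a poor substitute for $w^2$:

$$r^2|\alpha-w^2|\le\frac{s^2\operatorname{sech}^2s}{(1+\bar s)^2}\le\frac1{B^2}.$$

By Lemma 3, $P$ is admissible and (7) holds with $\omega_t=r(X_t)^4/400$ and $e_t=1/B^2$. Since $\max_S|r|\ge1/2$, applying (2) to $g=r^2$ gives

$$\operatorname*{avg}_S\omega_t\ge\frac1{6400K}=\frac1{\zeta B^2}.$$

Both parts of (8) follow. □

**Lemma 6** (Completeness). *Some admissible test has $J(P)\ge4\gamma$.*

*Proof.* Use the test of Lemma 5. Of two points at distance at least $2\epsilon$, one is at distance at least $\epsilon$ from $f_t$. Thus (7) gives

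$$L_1(X_t)\ge P(X_t,f_t)-e_t,\qquad L_2(X_t)\ge2P(X_t,f_t)+\epsilon^4\omega_t-2e_t.$$

Each summand $L_2+(1/\epsilon-2)L_1-P(X_t,f_t)/\epsilon$ of $J$ is therefore at least $\epsilon^4\omega_t-e_t/\epsilon$. By (8) and $\zeta=\epsilon^5/2$,

$$J(P)\ge\frac{\epsilon^4}2\cdot\frac\zeta{10^7K^2}\ge4\gamma.\qquad\square$$

### 3.4 FROM RULES TO A PREDICTOR (PROOF OF THEOREM 1)

Call guesses for $\mu_2,\mu_3,\mu_4$ *accurate* if they lie in $[-\sigma^4,\sigma^4]$ and are within $\eta/(60\sigma^4)$ of the true moments.

**Lemma 7** (Sampling). *Suppose the guesses are accurate and $N$ is a sufficiently large polynomial in $D,\ell,\sigma,1/\epsilon,1/\delta'$. With probability at least $1-\delta'$:*

*(a) $|\hat J(P)-J(P)|\le\gamma$ for every admissible test;*

*(b) for the returned rule, the sample mean of $\chi(1-\mathrm{err}/\epsilon)$ is within $\gamma/64$ of its expectation.*

The proof is in Appendix C. By (a) and Lemma 6, the maximizer of $\hat J$ has $J\ge2\gamma$. Lemma 2 and (b) then give $\mathbb E[\chi(1-\mathrm{err}/\epsilon)]\ge\gamma/64$. In particular,

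$$\mathbb E\,\chi\ge\frac\gamma{64},\qquad\mathbb E[\chi\cdot\mathrm{err}]\le\epsilon\,\mathbb E\,\chi.\tag{9}$$

**Iteration.** A list of rules acts on $X$ as follows. The rules are tried in order, and rule $i$ answers $\hat y_i(X)$ with probability $\chi_i(X)$. The first answer is returned, or $0$ if no rule answers.

Start with the empty list and run at most $R=\lceil(64/\gamma)\ln(1/\epsilon)\rceil$ rounds. In each round, draw $2N/\epsilon$ fresh samples and keep those that the current list leaves unanswered. If fewer than $N$ are kept, stop. Otherwise, compute a rule from the first $N$ and append it.

Selection depends only on the inputs and the coin tosses. The kept samples thus come from a source with the same head and noise law. If the unanswered probability exceeds $\epsilon$, the Chernoff bound shows that we stop with probability at most $e^{-N/4}$. Take $\delta'=\delta/(4R)$ and $N\ge4\ln(1/\delta')$. With probability at least $1-\delta/2$, we never stop prematurely, and each rule satisfies (9) on the inputs that reach it.

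On this event, the first part of (9) shows that the final list fails to answer with probability at most $\epsilon$. Summing the second part over the rules shows that it answers with error above $3\epsilon$ with probability at most $\epsilon$. Its mean squared error is thus at most $9\epsilon^2+4\epsilon+\epsilon\le10\epsilon$. By Jensen's inequality, the same bound holds for its mean output

$$h(X)=\sum_i\hat y_i(X)\,\chi_i(X)\prod_{j<i}\big(1-\chi_j(X)\big).$$

**Unknown noise.** Run this procedure for every triple of guesses on a grid of spacing $\eta/(60\sigma^4)$ in $[-\sigma^4,\sigma^4]^3$. One triple is accurate. Each run ends within $R$ rounds and gives a predictor with $|h|\le1$.

The variable $h^2-2hY$ has mean $\mathbb E(h-f)^2-\mathbb Ef^2$ and variance $O(\sigma^2)$. By Chebyshev's inequality and a union bound, polynomially many fresh samples estimate all these means within $\epsilon$, with probability at least $1-\delta/2$. The predictor with the least estimate has mean squared error at most $12\epsilon$.

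Every step takes time polynomial in $D,\ell,\sigma,1/\epsilon,1/\delta$, and $D=n^{O(\log(1/\epsilon))}$. Replacing $\epsilon$ by $\epsilon/12$ proves Theorem 1. □

The result also has a coordinatewise form, proved in Appendix D. Its size bound rules out memorizing a large dataset.

**Corollary 1.** *Suppose a softmax head with values in $[-1,1]$ exactly fits $N$ two-token samples with $\ell$-bit integer inputs and rational targets. For every fixed $\epsilon>0$, one can find in expected polynomial time a predictor of size $\mathrm{poly}(n,\ell,d_{\mathrm V})\log(2N)$ that is within $\epsilon$ of every target entry.*

## 4 HARDMAX ATTENTION IS LEARNABLE IN FULLY POLYNOMIAL TIME

For hardmax, tests of constant degree suffice. Without noise, the bound on the values can also be dropped, and longer sequences can be handled when their values are distinct.

**Theorem 2** (Hardmax attention is learnable). *For two tokens and arbitrary $d_{\mathrm K}$,* HARDMAX-LEARN *can be solved in time $\mathrm{poly}(n,\ell,\sigma,d_{\mathrm V},1/\epsilon,1/\delta)$.*

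**Theorem 3** (Exact prediction). *Suppose the labels $A_{\mathrm H}(X;\Theta)$ have rational entries of bit length at most $\ell$ and are given exactly, with no bound on the values. In time $\mathrm{poly}(n,\ell,d_{\mathrm V},1/\epsilon,1/\delta)$ one can find, with probability at least $1-\delta$, a predictor with $\Pr[h(X)\ne A_{\mathrm H}(X;\Theta)]\le\epsilon$ in either of the following cases:*

*(a) $p=2$;*

*(b) $p$ is fixed and, almost surely, each score column has a unique maximum and each row of $W_{\mathrm V}X$ has distinct entries.*

### 4.1 PROOF OF THEOREM 2

Run the algorithm of Section 3 with $\Delta=10$, so that $D=\mathrm{poly}(n)$. Only Lemma 5 used the formula $w=d\tanh s$, so it suffices to reprove that lemma.

If $\bar s=0$, then $f=m$ on $S$. Take $P=(y-m)^4/40$, $\omega_t=1/40$ and $e_t=0$.

If $\bar s>0$, multiply $M$ by a positive constant so that $\bar s>B$. This does not change the head. Use the test of Case 2. Now $\beta=dr=\lambda w$ with $\lambda=|r|$, and $r^2|\alpha-w^2|=0$ at every input, including ties. The rest of Case 2 applies as written. □

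### 4.2 PROOF OF THEOREM 3

We learn one entry $f$ from $N$ samples. The algorithm first lists candidate outputs and then learns to choose among them. In case (a), put $u=y-m$. In case (b), let $v_1,\dots,v_p$ be the values and $z_1,\dots,z_p$ the scores that determine $f$.

**Candidates.** Put $C^*=u(u^2-d^2)$ in case (a), and $C^*=\prod_i(y-v_i)$ in case (b). This polynomial is monic in $y$ and vanishes at $y=f(X)$. By solving linear equations, find a rational polynomial $C(X,y)$ that vanishes on the samples, is monic of the same degree in $y$, and has the same total degree. It need not equal $C^*$.

The *candidates* at $X$ are the rational roots of $C(X,\cdot)$. They can be found in polynomial time (Lenstra et al., 1982), and at each sample they include $f_t$.

**Selection.** By linear programming, find a polynomial $P(X,y)$ of total degree at most $p^2+4$ such that

$$P(X_t,y)\ge P(X_t,f_t)+1\quad\text{for every $t$ and every candidate $y\ne f_t$ at $X_t$}.\tag{10}$$

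There are finitely many constraints. By scaling, (10) is feasible as soon as some $P$ has $P(X_t,y)>P(X_t,f_t)$ for all of them.

In case (a), take

$$P=\Lambda_1s^2(u^2-d^2)^2-\Lambda_2\,sdu+u^2.$$

Choose $\Lambda_2$ so that $\Lambda_2|s_t|\ge1$ whenever $s_t\ne0$, and then choose $\Lambda_1$ large. The cases are:

| Output | Condition | Value of $P$ |
|---|---|---|
| $y=f$ | $s=0$ | $0$ |
| $y=f$ | $s\ne0$ | $d^2(1-\Lambda_2\lvert s\rvert)\le0$ |
| $y\ne f$ | $s=0$ | $u^2>0$ |
| $y\ne f$ | $s\ne0,\ u^2=d^2$ | $d^2(1+\Lambda_2\lvert s\rvert)>0$ |
| $y\ne f$ | $s\ne0,\ u^2\ne d^2$ | positive for large $\Lambda_1$ |

In case (b), put $Q=\prod_{i<j}(v_i-v_j)^2>0$ and take

$$P=\Lambda_1\prod_i(y-v_i)^2-Q\sum_iz_i\prod_{j\ne i}\frac{y-v_j}{v_i-v_j}.$$

This is a polynomial because $Q$ clears the denominators. At $y=v_i$ it equals $-Qz_i$, which is least precisely for the winning token. A large $\Lambda_1$ handles all other candidates.

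**Generalization.** Predict the least candidate minimizing $P(X,\cdot)$, or $0$ if there are no candidates. By (10), this is correct on every sample.

For both linear systems choose a basic solution. Its bit length is polynomial in the number of unknowns and the length of the longest constraint (Schrijver, 1986). The predictor therefore has a description of $b=\mathrm{poly}(n,\ell)$ bits, independently of $N$. The probability that some such predictor has error above $\epsilon$ and fits all samples is at most $2^{b}e^{-\epsilon N}$. Taking $N\ge(b+\ln(1/\delta))/\epsilon$ completes the proof. □

## 5 THREE TOKENS ARE AT LEAST AS HARD AS TWO HALFSPACES

With two tokens, one comparison determines the winner. With three, a token must win two comparisons, and the output need not reveal which one it lost.

**Theorem 4** (Longer sequences). *Distribution-free PAC learning of intersections of $p-1$ halfspaces over $\ell$-bit integer vectors reduces in polynomial time to* SOFTMAX-LEARN *with $p$ tokens, and also to* HARDMAX-LEARN *with $p$ tokens. The reduction uses $d_{\mathrm K}=d_{\mathrm V}=1$, no noise, $\epsilon=1/40$ and $\delta=1/10$.*

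*Proof.* Append a constant coordinate to the input $x$, and write the target as "$a_i^\top x>0$ for all $i$." Shifting the thresholds slightly, we may assume that $a_i^\top x\ne0$ on the finite domain.

The token space has one special coordinate and $p-1$ blocks. The first token is the unit vector in the special coordinate. Token $i+1$ contains $x$ in block $i$ and is zero elsewhere. Let $W_{\mathrm K}$ and $W_{\mathrm V}$ read the special coordinate, and let $W_{\mathrm Q}=-\tau(0,a_1^\top,\dots,a_{p-1}^\top)$ with $\tau>0$.

Every output column except the first equals $1/p$. For hardmax, the first equals the Boolean label of $x$. For softmax, it equals

$$\Big(1+\sum_{i=1}^{p-1}e^{-\tau a_i^\top x}\Big)^{-1},$$

which tends to that label uniformly on the domain as $\tau\to\infty$.

Stop the learner after ten times its expected time bound. This limit does not depend on $\tau$. For large $\tau$, the Boolean label is therefore a valid answer to every precision request, and is within $1/10$ of the output. With probability at least $4/5$, the learner returns $h$ with mean squared error at most $1/40$. Thresholding $h$ at $1/2$ then misclassifies with probability at most $(1/40)/(2/5)^2<1/4$. This is a weak learner for every distribution, which boosting turns into a PAC learner (Schapire, 1990). □

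No polynomial-time learner is known for intersections of two halfspaces. The first subexponential one, with time $2^{\tilde O(\sqrt n)}$, is due to Alman et al. (2026). For growing $p$ there is cryptographic evidence as well. Assuming local pseudorandom generators of every polynomial stretch, Daniely and Vardi (2021) rule out polynomial-time learning of intersections of any superconstant number of halfspaces. Under that assumption, no learner for a single head runs in time polynomial in $n$, $\ell$ and $p$.

The reduction gives several tokens the same value. Theorem 3(b) shows that, for noiseless hardmax with unique winners and fixed $p$, such coincidences are the only obstacle.

## 6 CONCLUDING REMARKS

At a fixed tolerance, a 2-token head is NP-hard to train but can be learned in polynomial time. The hardness comes from having to return a head.

**Gated units.** The tokens $(x,0,1)$ and $(0,x,0)$ realize any mixture of two linear experts with a logistic gate. Theorem 1 therefore covers such mixtures, including single gated linear units, when the experts' outputs are bounded. The gate weights are unrestricted.

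**Small tolerances for softmax.** The exponent in Theorem 1 grows with $\log(1/\epsilon)$, solely because of Lemma 4. We do not know whether time $\mathrm{poly}(n,1/\epsilon)$ is possible.

**Three tokens.** For $p=3$, Theorem 4 is a reduction from an open problem. We have not proved a lower bound under a standard complexity assumption.

## REPRODUCIBILITY STATEMENT

The assumptions are listed in Section 2.2, and the algorithms appear in Sections 3.1, 3.4 and 4.2. All deferred proofs are in Appendices A–D.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A PROOF OF OUTLIER REMOVAL

*Proof of Lemma 1.* Write $\phi_t=\phi(X_t)$ and $Z=D4^{\ell\Delta}$, so that $\|\phi_t\|^2\le Z$. Put $U=(DZ)^D$ and $\Lambda=\lceil\log_2(DZ)\rceil$, so that $K=32D^2\Lambda$. Start with $S=\{1,\dots,N\}$ and maintain

$$\Sigma=\frac{I}{KU}+\frac1N\sum_{t\in S}\phi_t\phi_t^\top.$$

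While some $t\in S$ has $\phi_t^\top\Sigma^{-1}\phi_t>K/2$, delete it. The matrix $\Sigma$ only decreases, so deleted points stay outside the ellipsoid. At termination, $S=\{t:X_t\in\mathcal E\}$.

A deletion multiplies $\det\Sigma$ by $1-\phi_t^\top\Sigma^{-1}\phi_t/N<e^{-K/(2N)}$. The eigenvalues of $\Sigma$ always lie between $1/(KU)$ and $1/(KU)+Z$. There are therefore at most $(2ND/K)\ln(1+KUZ)$ deletions. Since

$$\ln(1+KUZ)\le\ln(2K)+(D+1)\ln(DZ)\le5D\Lambda+2D\Lambda,$$

this number is at most $14N/32<N/2$.

Let $g=a^\top\phi$ and $\rho=\max_Sg(X_t)^2$. We may replace $a$ by its projection onto the span of $\{\phi_t:t\in S\}$. Choose a basis of that span among these vectors. Its Gram matrix is integral and positive definite, so its determinant is at least $1$. Its trace is at most $DZ$, so its least eigenvalue is at least $(DZ)^{-(D-1)}$. It follows that $D\rho\ge(DZ)^{-(D-1)}\|a\|^2$, and hence $\|a\|^2\le U\rho$.

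Cauchy–Schwarz and the stopping condition now give

$$\rho\le\frac K2\,a^\top\Sigma a\le\frac\rho2+\frac K{2N}\sum_{t\in S}g(X_t)^2.$$

Rearranging and using $|S|\le N$ proves (2). □

## B THE HYPERBOLIC ESTIMATES

*Proof of Lemma 4.* The series $F(s)=\cosh^2s=1+s^2+s^4/3+\cdots$ is even and has nonnegative coefficients. This gives the stated monotonicity and $q\le F$. Since $k\ge2$, also

$$q(s)\ge1+s^2,\qquad q(s)\ge(1+s^2)^2/3.$$

Choose $s_0>0$ with $F(s_0)=1+3/\theta^2$. Then $F(2s_0)=(2F(s_0)-1)^2\le49/\theta^4$. For $|s|\le s_0$, comparison of the omitted terms gives

$$F(s)-q(s)\le4^{-k}F(2s_0)\le\theta.$$

Hence $1/q-1/F=(F-q)/(qF)\le\theta/(1+s^2)$ in this range.

For $|s|>s_0$, we have $q(s)\ge q(s_0)\ge F(s_0)-\theta\ge3/\theta^2$. The geometric mean of this bound and $(1+s^2)^2/3$ gives $q(s)\ge(1+s^2)/\theta$, as required. □

*Proof of (6).* By symmetry take $s>0$. The lower bound is $\tanh s\le\min\{1,s\}$. Next, $s\coth s=s+2s/(e^{2s}-1)\le s+1$. Finally, $s\cosh s\le(1+s^2)\sinh s$ by comparison of Taylor coefficients. □

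## C PROOF OF THE SAMPLING BOUNDS

*Proof of Lemma 7(a).* Condition on the inputs, which determine $S$ and the set of admissible tests. We have $\mathbb E[Y^2\mid X]\le2\sigma^2$. Hence changing each moment by at most $\kappa$, within $[-\sigma^4,\sigma^4]$, changes each conditional mean in (3) by at most $29\sigma^4\kappa$. For accurate guesses this is less than $\eta/2$. Including the evaluation error,

$$H_{t,j}=f_t^j+b_{t,j}+\nu_{t,j},\qquad|b_{t,j}|\le\eta.$$

Here the $\nu_{t,j}$ are independent across $t$ and have mean zero. By the eighth-moment assumption, their variances are at most some $V=O(\sigma^{12})$.

The vectors $(c(X_t))_{t\in S}$ with $\deg c\le\Delta$ form a space of dimension at most $D$. Let $\Pi$ be the orthogonal projection onto it, and let $\nu_j=(\nu_{t,j})_{t\in S}$. Then $\mathbb E\|\Pi\nu_j\|^2\le DV$. For an admissible test, each vector $(c_j(X_t))_{t\in S}$ has norm at most $\sqrt{|S|}$. Consequently,

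$$\sup_P|\hat J(P)-J(P)|\le\frac{4\eta}\epsilon+\frac1{\epsilon\sqrt{|S|}}\sum_{j=1}^4\|\Pi\nu_j\|.$$

The first term equals $2\gamma/5$. The second has expectation at most $(4/\epsilon)\sqrt{2DV/N}$. By Markov's inequality, for $N$ as in the lemma it exceeds $3\gamma/5$ with probability at most $\delta'/2$. □

*Proof of Lemma 7(b).* Consider the two families of sets

$$\{X:\chi(X)>\tau\},\qquad\{X:\chi(X)>\tau,\ \mathrm{err}(X)=1\},\qquad0\le\tau<1.$$

They are indexed by the $D^2+4D+1$ real parameters $(\Sigma^{-1},P,\tau)$. The function $f$ is fixed. For a given $X$, membership is determined by the signs of

$$\phi(X)^\top\Sigma^{-1}\phi(X)-K/2,\qquad P(X,y)-P(X,y'),$$

$$P(X,y)+P(X,y')-2P(X,y'')-16\tau,$$

over $y,y',y''\in\Gamma$. These are at most $3|\Gamma|^3$ affine functions of the parameters.

Any $a$ affine functions on $\mathbb R^b$ have at most $(2a+1)^b$ sign patterns. Each family therefore cuts out at most

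$$\Phi=(12N|\Gamma|^3+1)^{D^2+4D+1}$$

subsets of any $2N$ points. By Vapnik and Chervonenkis (1971), for $N\ge2/\rho^2$, all frequencies in such a family are within $\rho$ of their probabilities, except with probability $4\Phi e^{-N\rho^2/8}$.

Take $\rho=\epsilon\gamma/128$. For $N$ as in the lemma, the two failure probabilities sum to at most $\delta'/2$. Integrating over $\tau$ shows that the sample means of $\chi$ and $\chi\cdot\mathrm{err}$ are within $\rho$ of their expectations, for all rules at once. Finally, $(1+1/\epsilon)\rho\le\gamma/64$. □

## D FITTING EVERY COORDINATE

*Proof of Corollary 1.* We use boosting with a median, in the manner of Freund (1995), for each output entry separately. Give every sample weight $1$.

In each round, apply Theorem 1 to the weighted sample with tolerance $\epsilon^2/4$ and a polynomial time limit. By Markov's inequality, a successful run gives a predictor that misses by more than $\epsilon$ on at most a quarter of the weight. This can be checked, so we repeat until it holds. Then we double the weight of each missed sample.

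After $R$ rounds the total weight is at most $N(5/4)^R$. A sample missed in at least half the rounds has weight at least $2^{R/2}$, which is impossible once $R>9\ln N$. Take the least odd such $R$. On every sample a majority of the $R$ predictors are within $\epsilon$ of the target, and hence so is their median. Each predictor has size $\mathrm{poly}(n,\ell)$, independently of $N$. □
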